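# Multi-sender decoupling with a single shared unitary

Claude

*Autonomous unpublished manuscript*

## Abstract

The known multi-sender decoupling theorems give each of $k$ senders her own independent random unitary. We ask what happens when all of them apply the *same* one. For registers of dimension $d>4k^2$ we prove a fully smooth one-shot theorem for $U^{\otimes k}$. The output concentrates around its mean under the same $2^k-1$ entropic conditions as for independent unitaries, with the error bound multiplied by essentially $k!$. This factor cannot be lowered below $\sqrt{2/\pi}\,k!$.

For fixed $k$ and a trace preserving channel we also find the asymptotic iid error. It is $1$ if one of the conditions is strictly violated, and $1-1/|G|$ if all of them hold strictly, where $G$ is an explicit group of permutations of the senders. For identical particles the factor $k!$ disappears. This gives a decoupling theorem for Haar random linear optics with any number of bosons, and for free fermions up to half filling. Finally, one random code used by all senders of a quantum multiple access channel (QMAC) achieves the symmetric rate of the coherent information region, up to a reordering of the messages by a symmetry of the channel.

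## 1 Introduction

Decoupling turns the construction of a quantum decoder into a question about the environment. If the environment $E$ is nearly independent of the reference $R$, Uhlmann's theorem supplies the decoder. The single sender theorem [1, 2] gives entropic conditions under which a Haar random unitary, followed by a map $\mathcal T$, produces this independence.

Chakraborty, Nema and Sen [3], following Dutil [4], considered $k$ senders who apply independent unitaries $U_1\otimes\cdots\otimes U_k$. There is then one condition for every nonempty set $S$ of senders. Their passage to the iid limit assumed simultaneous smoothing, which Collins [5] has since disproved in general. Colomer and Winter [6] and Cheng, Gao and Berta [7] avoided that assumption by a telescoping argument, and Sen [8] made the bound fully smooth. The single sender theorem has meanwhile been sharpened [9, 10] and extended to block diagonal random unitaries [11].

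Independence is essential to these multi-sender proofs. It factorises the Haar integral in [3], and the telescoping argument averages over one sender while the others are held fixed. Yet independence is not always available. The senders may be copies of one device, or may share one code as in unsourced random access [12]. If they are identical particles passing through an interferometer, they have no choice. So we ask:

> Does multi-sender decoupling survive when every sender applies the same random unitary?

As far as we know, this has not been studied. Something must change, because $U^{\otimes k}$ commutes with permutations of the senders. For instance, a state in the symmetric subspace stays there, although that subspace has relative dimension only about $1/k!$. We show that permutation symmetry is the only new obstruction, and we determine its cost.

1. **One shot.** For $d>4k^2$, the conditions for independent unitaries force the output to be close to its mean (Theorem 3.4). The price is a factor $k!(1-2k/\sqrt d)^{-k}$, which for large $d$ is optimal up to $\sqrt{2/\pi}$ (Proposition A.1). The proof also covers senders who share unitaries in groups, with independent senders as a special case.
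2. **Asymptotic iid.** For fixed $k$ and a trace preserving channel, the trace distance to the decoupled state tends to $1-1/|G|$ inside the usual entropic region and to $1$ outside it (Theorem 3.6). We do not treat the boundary.
3. **Identical particles.** For $k$ bosons, or $k\le d/2$ fermions, in $d$ modes, there is one condition for each $j$-particle marginal and no factor $k!$ (Theorem 3.3).
4. **The QMAC.** A single random code serves all the senders (Theorem 4.1).

The choice of ensemble now matters. Independent senders need only 2-designs, whereas our one-shot bounds use $2k$-designs. For $k=2$ a 3-design is not enough: a shared random Clifford unitary can fail completely where a shared Haar unitary succeeds (Proposition A.2).

Our replacement for telescoping is an exact expansion of the output in eigenfunctions of the Laplacian of the unitary group. It is an analogue of the Hoeffding and Hermite expansions, and its $j$-th term essentially involves only $j$ senders. That term mixes different sets of senders in the ket and in the bra. We smooth the ket and the bra separately, so simultaneous smoothing is never needed.

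Several ingredients are borrowed. Treating the state and the channel as one joint state comes from [9], and smoothing an expansion term by term comes from [6, 7, 8]. The action of the Laplacian on tensor powers through transpositions is known, see [13]. For bosons, the second moments behind Theorem 3.3 have been computed, without a reference system, in work on boson sampling [14, 15].

### 1.1 Organisation of the Paper

- Section 2 fixes notation and collects standard facts.
- Section 3 proves the expansion and the decoupling theorems.
- Section 4 applies them to the QMAC.
- Section 5 lists open problems.
- The Appendix gives the two examples showing sharpness.

## 2 Preliminaries

### 2.1 Notation

All spaces are finite dimensional, and logarithms are to base two. The registers $A_i$ and $A_i'$ are copies of $\mathbb C^d$ with $d\ge2$. We write $K_i=A_iA_i'$ and $B=RE$. A subscript $S\subseteq[k]$ selects a set of registers, and $\mathrm{Tr}_{>j}$ traces out $K_{j+1},K_{j+2},\dots$.

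Let $\rho$ be a state on $A_{[k]}R$. Let $\mathcal T$ be a completely positive map from $A_{[k]}$ to $E$, with Choi operator $\omega^{A'_{[k]}E}=(\mathrm{id}\otimes\mathcal T)(\Phi^{\otimes k})$, where $\Phi$ is the maximally entangled state. We always assume $\mathrm{Tr}\,\omega=1$, which holds if $\mathcal T$ is trace preserving. For Haar random $U$ put

$$\rho_U=\mathcal T\big(U^{\otimes k}\rho\,U^{\dagger\otimes k}\big),\qquad \tau=\rho\otimes\omega,\qquad \sigma=\rho^R\otimes\omega^E .$$

The vector $|u\rangle=\sqrt d\sum_a U^\dagger|a\rangle^A|a\rangle^{A'}$ satisfies $\mathrm{Tr}_A|u\rangle\langle u|=dI$ and

$$\rho_U=\langle u|^{\otimes k}\,\tau\,|u\rangle^{\otimes k}.\tag{1}$$

A permutation $s$ acts as $s_A$ on the $A_i$, as $s_{A'}$ on the $A_i'$, and as $s=s_As_{A'}$ on the $K_i$. We write $|s|$ for the least number of transpositions whose product is $s$, and $P_m$ for the projector onto $\mathrm{Sym}^m(K)$. Define

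$$\tau[s]=\mathrm{Tr}_{K_{[k]}}(s\tau)=\rho[s]\otimes\omega[s],\qquad \rho[s]=\mathrm{Tr}_{A_{[k]}}(s_A\rho),\qquad \omega[s]=\mathrm{Tr}_{A'_{[k]}}(s_{A'}\omega).$$

Fix a purification $|\psi\rangle=|\rho\rangle|\omega\rangle$ of $\tau$. Its two purifying registers are taken large enough for Uhlmann's theorem, and together are called $Z$. The *symmetry group* $G$ consists of the permutations that leave the marginal $\psi^{K_{[k]}Z}$ invariant. Since $\|\tau[s]\|_1$ is the maximum of $|\langle\psi|v^\dagger s|\psi\rangle|$ over unitaries $v$ on $B$, we have $\|\tau[s]\|_1\le 1$ and

$$s\in G\iff s|\psi\rangle=v_s|\psi\rangle\ \text{ for some unitary } v_s \text{ on } B\iff\|\tau[s]\|_1=1.\tag{2}$$

### 2.2 Entropic Quantities

For a Hermitian operator $X^{AR}$ let

$$H_2(A|R)_X=-2\log\inf_\zeta\big\|\zeta^{-1/4}X\zeta^{-1/4}\big\|_2,$$

where $\zeta$ ranges over positive definite states on $R$. For a state $\rho$, the smooth entropy $H_2^\epsilon(A|R)_\rho$ is the supremum of $H_2(A|R)_{\rho'}$ over subnormalised $\rho'$ with $\|\sqrt\rho\sqrt{\rho'}\|_1^2\ge1-\epsilon^2$. Such a $\rho'$ satisfies $\|\rho-\rho'\|_1\le2\epsilon$. By Uhlmann's theorem it also has a purification within distance $\sqrt2\,\epsilon$ of a given purification of $\rho$.

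Given parameters $\epsilon_S\in[0,1)$, put

$$h_S=H_2^{\epsilon_S}(A_S|R)_\rho+H_2^{\epsilon_S}(A'_S|E)_\omega .$$

**Fact 2.1** ([16], together with $H_2\ge H_{\min}$). For fixed $\epsilon\in(0,1)$, we have $H_2^\epsilon(A^n|R^n)_{\rho^{\otimes n}}\ge nH(A|R)_\rho-O(\sqrt n)$.

### 2.3 Useful Facts

**Fact 2.2** (Hölder's inequality). For positive definite states $\zeta,\xi$, any operator $M$, and bipartite vectors $\varphi,\chi$,

$$\|M\|_1\le\|\zeta^{-1/4}M\xi^{-1/4}\|_2,\qquad \big\|\mathrm{Tr}_Y|\varphi\rangle\langle\chi|\big\|_2^2\le\big\|\mathrm{Tr}_Y|\varphi\rangle\langle\varphi|\big\|_2\,\big\|\mathrm{Tr}_Y|\chi\rangle\langle\chi|\big\|_2 .$$

**Fact 2.3** ([1]). If $X^{AY}\ge0$ and $|A|=d$, then $d^{-1/2}\|X^Y\|_2\le\|X^{AY}\|_2\le d^{1/2}\|X^Y\|_2$.

**Fact 2.4** (Schur–Weyl duality [17]). Let $\alpha$ be a partition of $m$ with at most $d$ rows. Let $V_\alpha$ be the corresponding representation of $\mathbb U(d)$, and $f_\alpha$ the dimension of the corresponding representation of the symmetric group. Write $c(\square)$ for the column index minus the row index of a box. Then

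$$\mathrm{Sym}^m(K)=\bigoplus_\alpha V_\alpha\otimes V'_\alpha,\qquad |u\rangle^{\otimes m}=d^{m/2}\bigoplus_\alpha\sqrt{f_\alpha}\ \mathrm{vec}\,V_\alpha(U^\dagger),\qquad \dim V_\alpha=\frac{f_\alpha}{m!}\prod_{\square\in\alpha}(d+c(\square)).$$

The sum $C_m$ of all transpositions of $A_1,\dots,A_m$ acts on the block $\alpha$ as $c(\alpha)=\sum_\square c(\square)$.

By Schur orthogonality it follows that

$$W_m:=\mathbb E\,|u\rangle\langle u|^{\otimes m}=m!\bigoplus_\alpha\prod_{\square\in\alpha}\Big(1+\frac{c(\square)}d\Big)^{-1}.\tag{3}$$

**Fact 2.5** (The Laplacian [17]). Let $\{T_a\}$ be an orthonormal basis of the Hermitian $d\times d$ matrices. Let $\partial_a$ differentiate along $U^\dagger\mapsto e^{itT_a}U^\dagger$, and put $\Delta=-\frac1{2d}\sum_a\partial_a^2$. On matrix coefficients of the irreducible representation with highest weight $\mu$, the operator $\Delta$ acts as $\frac1{2d}\sum_a\mu_a(\mu_a+d+1-2a)$.

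Suppose $\alpha,\beta$ are partitions of $j$ with at most $d$ rows between them. Then $\overline{V_\alpha}\otimes V_\beta$ contains exactly one copy of the representation $V_{\alpha\beta}$ with highest weight $(\beta_1,\beta_2,\dots,-\alpha_2,-\alpha_1)$. Its eigenvalue is $j+(c(\alpha)+c(\beta))/d$, and every other constituent has a smaller eigenvalue.

## 3 The Shared Unitary Decoupling Theorem

### 3.1 An Expansion of the Output

We treat two cases together.

- **The general case.** Here $d>4k^2$. An operator on $K_{[m]}B$ is *admissible* if it is supported on $\mathrm{Sym}^m(K)\otimes B$.
- **The particle case.** For bosons put $\nu=1$ and $\mathcal H_m=\mathrm{Sym}^m(\mathbb C^d)$. For fermions put $\nu=-1$ and $\mathcal H_m=\wedge^m\mathbb C^d$, and assume $2k\le d$. An operator is *admissible* if it is supported on $\mathcal H_m\otimes\mathcal H'_m\otimes B$.

In both cases partial traces over the $K_i$ preserve admissibility. For $0\le m\le k$ define

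$$F_m(X)=\frac1{m!}\langle u|^{\otimes m}X|u\rangle^{\otimes m},\qquad D_m(X)=mX+\frac{C_mX+XC_m}{d}.$$

Thus $F_m(X)$ is a function of $U$ whose values are operators on $B$.

**Lemma 3.1.** If $X$ is an admissible operator on $K_{[m]}B$, then $\Delta F_m(X)=F_m(D_mX)-mF_{m-1}(\mathrm{Tr}_{K_m}X)$.

**Proof:** Put $u_m=|u\rangle\langle u|^{\otimes m}$ and $J_a=\sum_{i\le m}T_a^{A_i}$. Then $\partial_a^2u_m=-[J_a,[J_a,u_m]]$. Since $\sum_aT_a\otimes T_a$ is the swap, $\sum_aJ_a^2=md+2C_m$. Moreover,

$$J_a|u\rangle^{\otimes m}=mP_m\big(|u\rangle^{\otimes m-1}\otimes T_a|u\rangle\big),\qquad \sum_aT_a|u\rangle\langle u|T_a=I\otimes\mathrm{Tr}_A|u\rangle\langle u|=dI .$$

Hence $\Delta u_m=D_m(u_m)-m^2P_m(u_{m-1}\otimes I)P_m$. Multiply by $X/m!$ and trace over $K_{[m]}$. $\square$

The maps $D_0,\dots,D_k$ commute, and they are self-adjoint for the Hilbert–Schmidt inner product. For $l>j$,

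$$D_l-D_j=(l-j)(1+L_{lj}),\qquad L_{lj}(X)=\frac{(C_l-C_j)X+X(C_l-C_j)}{(l-j)d}.\tag{4}$$

Here $C_l-C_j$ is a sum of at most $(l-j)k$ transpositions. So $L_{lj}$ has norm at most $2k/d$ with respect to the trace norm.

In the general case the spectrum of $D_m$ lies within $m^2/d<1/4$ of $m$. In the particle case we replace $D_m$ by the scalar $e_m=m+\nu m(m-1)/d$, by which it acts on admissible operators. Then

$$e_l-e_j=(l-j)\big(1+\nu(l+j-1)/d\big).\tag{5}$$

In either case $D_0=0$ and the spectra of $D_0,\dots,D_k$ are pairwise disjoint. We may therefore define, for $i\le j\le m$,

$$\Theta_{ij}=\prod_{l=i}^{j-1}(l+1)(D_l-D_j)^{-1},\qquad \Gamma_{jm}=\prod_{l=j+1}^{m}l\,(D_l-D_j)^{-1},\qquad \Psi_j(X)=\sum_{i=0}^jF_i(\mathrm{Tr}_{>i}\Theta_{ij}X).$$

This defines $\Psi_j$ on admissible operators. We extend it to all operators on $K_{[j]}B$ by first compressing to the admissible subspace. Compression does not increase Schatten norms, and it commutes with operators on $B$.

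If $X$ is admissible, so are $\mathrm{Tr}_{>i}\Theta_{ij}X$ and $\mathrm{Tr}_{>j}\Gamma_{jm}X$. The reason is that $C_l$ commutes with permutations of the first $l$ registers.

**Lemma 3.2.** The following hold in both cases.

1. For admissible $X$ we have $\Delta\Psi_j(X)=\Psi_j(D_jX)$. In particular $\mathbb E\,\Psi_j(X)=0$ for $j\ge1$.
2. For admissible $X$ on $K_{[m]}B$ we have $F_m(X)=\sum_{j=0}^m\Psi_j(\mathrm{Tr}_{>j}\Gamma_{jm}X)$.
3. Let $w_i$ be the norm of $W_i/i!$ on the admissible subspace. For every $X$,
$$\mathbb E\|\Psi_j(X)\|_1\le\sum_{i=0}^jw_i\,\|\Theta_{ij}\|_{1\to1}\,\|X\|_1 .$$
4. Let $\lambda_j$ be the maximum of $\frac{d^j}{j!}\sqrt{f_\alpha f_\beta/\dim V_{\alpha\beta}}$ over the blocks $\alpha,\beta$ of the admissible subspace. For every $X$ and all positive definite states $\zeta,\xi$ on $B$,
$$\mathbb E\|\Psi_j(X)\|_2^2\le\lambda_j^2\|X\|_2^2,\qquad \mathbb E\|\Psi_j(X)\|_1\le\lambda_j\big\|\zeta^{-1/4}X\xi^{-1/4}\big\|_2 .$$

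**Proof:** *Part 1.* Put $\Theta_{j+1,j}=0$. By Lemma 3.1,

$$\Delta\Psi_j(X)=\sum_{i=0}^jF_i\Big(\mathrm{Tr}_{>i}\big(D_i\Theta_{ij}-(i+1)\Theta_{i+1,j}\big)X\Big).$$

By definition $(i+1)\Theta_{i+1,j}=(D_i-D_j)\Theta_{ij}$, so the right side equals $\Psi_j(D_jX)$. Thus $\Psi_j(X)$ is a sum of eigenfunctions of $\Delta$ with eigenvalues in the spectrum of $D_j$. For $j\ge1$ these eigenvalues are nonzero, so the mean vanishes.

*Part 2.* The right side equals $\sum_iF_i(\mathrm{Tr}_{>i}\Xi_iX)$, where

$$\Xi_i=\sum_{j=i}^m\Theta_{ij}\Gamma_{jm}=\frac{m!}{i!}\sum_{j=i}^m\ \prod_{\substack{i\le l\le m\\ l\ne j}}(D_l-D_j)^{-1}.$$

For two or more distinct numbers $x_l$, Lagrange interpolation gives $\sum_j\prod_{l\ne j}(x_l-x_j)^{-1}=0$. Applying this on each joint eigenspace of the $D_l$ gives $\Xi_i=0$ for $i<m$. Clearly $\Xi_m=1$.

*Part 3.* For admissible $Y=|\varphi\rangle\langle\chi|$, Cauchy–Schwarz gives $\mathbb E\|F_i(Y)\|_1\le w_i\|\varphi\|\|\chi\|$. By the singular value decomposition, $\mathbb E\|F_i(Y)\|_1\le w_i\|Y\|_1$ for every admissible $Y$. Now sum over $i$.

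*Part 4.* The second bound follows from the first by Fact 2.2 and Jensen's inequality. For the first we may work entry by entry on $B$, so let $B$ be trivial.

Split the compressed $X$ into blocks $X_{\alpha\beta}$ according to Fact 2.4. Each block is an eigenvector of $D_j$, with eigenvalue $j+(c(\alpha)+c(\beta))/d$. Apply part 2 with $m=j$. By part 1 and the disjointness of the spectra, $\Psi_j(X_{\alpha\beta})$ is the component of $F_j(X_{\alpha\beta})$ in the eigenspace of $\Delta$ for that eigenvalue. By Fact 2.4,

$$F_j(X_{\alpha\beta})=\frac{d^j\sqrt{f_\alpha f_\beta}}{j!}\ \mathrm{Tr}\big[\hat X\,(\overline{V_\alpha}\otimes V_\beta)(U^\dagger)\big],$$

where $\hat X$ is a rearrangement of the entries of $X_{\alpha\beta}$. By Fact 2.5, the required component is obtained by compressing $\hat X$ to $V_{\alpha\beta}$. Schur orthogonality bounds its mean square by $\lambda_j^2\|X_{\alpha\beta}\|_2^2$. Different pairs $(\alpha,\beta)$ give inequivalent representations, and hence orthogonal functions. $\square$

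### 3.2 A Warm-Up: Identical Particles

In this subsection $\rho$ is a state on $\mathcal H_k\otimes R$, and $\mathcal T$ is defined on operators on $\mathcal H_k$. The Choi state $\omega$ is formed with the maximally entangled state on $\mathcal H_k\otimes\mathcal H_k'$. The unitary $U^{\otimes k}$ is then a Haar random interferometer on $d$ modes.

Write $\rho_j,\omega_j$ for the marginals on $j$ particles together with $R$ or $E$, respectively. Put $h_j=h_{[j]}$ and $\epsilon_j=\epsilon_{[j]}$.

**Theorem 3.3.** For any number $k$ of bosons, or $k\le d/2$ fermions,

$$\mathbb E\,\|\rho_U-\rho^R\otimes\omega^E\|_1\le\sum_{j=1}^k\binom kj\,\gamma_j\,\big(\eta_j\,2^{-h_j/2}+4\,b_j^{\,j}\,\epsilon_j\big),$$

where

$$\gamma_j=\prod_{l=0}^{j-1}\frac{d+\nu(j+l)}{d+\nu(k+l)},\qquad \eta_j=\Big(1-\frac{j^2}{(d+\nu(j-1))^2}\Big)^{-1/2}.$$

Here $b_j=2$ for bosons, and $b_j=1+\frac{d-j+1}{d-2j+2}$ for fermions. If $\epsilon_j=0$, one may compute $h_j$ from $\rho_j-\pi_j\otimes\rho^R$ and $\omega_j-\pi_j\otimes\omega^E$ instead, where $\pi_j$ is maximally mixed on $\mathcal H_j$.

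**Proof:** Let $N_m=\dim\mathcal H_m$ and $p_m=\prod_{l<m}(1+\nu l/d)=m!\,N_m/d^m$. Extend $\mathcal T$ to $A_{[k]}$ by first compressing to $\mathcal H_k$. The extension has Choi operator $(N_k/d^k)\,\omega$, so (1) gives $\rho_U=p_kF_k(\tau)$. By (5), $\Gamma_{jk}=\binom kj\,p_{2j}/p_{k+j}$. Lemma 3.2(2) therefore gives

$$\rho_U-\sigma=\sum_{j=1}^k\binom kj\gamma_j\,p_j\Psi_j(\rho_j\otimes\omega_j).$$

By Pieri's rule, the relevant representation $V_{\alpha\alpha}$ has dimension $N_j^2-N_{j-1}^2$. Also $f_\alpha=1$. Hence

$$p_j\lambda_j=\frac{N_j}{\sqrt{N_j^2-N_{j-1}^2}}=\eta_j .$$

By (3) we have $w_i=1/p_i$, and so

$$p_j\sum_{i=0}^jw_i|\Theta_{ij}|=\sum_{i=0}^j\binom ji\prod_{l=i}^{j-1}\frac{d+\nu l}{d+\nu(l+j-1)}\le b_j^{\,j}.$$

In the $j$-th term, replace $\rho_j\otimes\omega_j$ by the product of two smoothed operators. The change has trace norm at most $4\epsilon_j$, and we bound its effect by Lemma 3.2(3). We bound the smoothed term by Lemma 3.2(4), with a product weight on $RE$.

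For the last claim, note that $F_j(X)$ does not depend on $U$ when $X$ has $\pi_j$ as a tensor factor on $A_{[j]}$ or on $A'_{[j]}$. Hence $\Psi_j(X)=0$ for such $X$ and $j\ge1$. $\square$

For $k<d$ bosons we have $\gamma_j\le1$ and $\eta_j\le2/\sqrt3$. The bound then has the same form as for independent senders, with one term for each subset. For $k\le d/3$ fermions we have $\gamma_j\le(3/2)^j$, $\eta_j\le2/\sqrt3$ and $b_j\le3$.

As an example, suppose that $k<d$ bosons satisfy $H_2(A_{[j]}|R)_\rho\ge jh$ for every $j$. A measurement channel always has $H_2(A'_{[j]}|E)_\omega\ge0$. So any fixed measurement after the interferometer, however collective, is decoupled from $R$ with average error at most $\frac2{\sqrt3}\big((1+2^{-h/2})^k-1\big)$.

### 3.3 The Theorem for Distinguishable Senders

We return to arbitrary $\rho$ and $\mathcal T$ as in Section 2.1.

**Theorem 3.4** (Shared unitary decoupling). Let $d>4k^2$ and $\bar\rho=\mathbb E\,\rho_U$. For any choice of the smoothing parameters $\epsilon_S$,

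$$\mathbb E\,\|\rho_U-\bar\rho\|_1\le k!\,\Big(1-\frac{2k}{\sqrt d}\Big)^{-k}\sum_{\emptyset\ne S\subseteq[k]}\Big(2^{-h_S/2}+6\cdot2^{|S|}\epsilon_S\Big).\tag{6}$$

The mean satisfies

$$\Big\|\bar\rho-\rho^R\otimes\omega^E-\sum_{s\ne\mathrm{id}}\rho[s]\otimes\omega[s]\Big\|_1\le k!\,\Big(\big(1-\tfrac kd\big)^{-k}-1\Big).\tag{7}$$

**Proof:** By (1), $\bar\rho=\mathrm{Tr}_{K_{[k]}}(W_k\tau)$. By (3), the operator norm of $W_k-k!P_k$ is at most the right side of (7). Since $k!P_k=\sum_ss$, this proves (7).

For (6), we use $\rho_U=k!F_k(P_k\tau P_k)$. The term $j=0$ in Lemma 3.2(2) is constant and the others have mean zero, so

$$\rho_U-\bar\rho=k!\sum_{j=1}^k\Psi_j\big(\mathrm{Tr}_{>j}\Gamma_{jk}(P_k\tau P_k)\big).\tag{8}$$

**Bounding $\Psi_j$.** Put $\theta=(1-2k/d)^{-1}$. By (3) and (4), $w_i\le\theta^i$ and $\|\Theta_{ij}\|_{1\to1}\le\binom ji\theta^{j-i}$. Hence

$$\mathbb E\|\Psi_j(X)\|_1\le(2\theta)^j\|X\|_1.\tag{9}$$

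Next consider Weyl's formula $\dim V_{\alpha\beta}=\prod_{a<b}\frac{\mu_a-\mu_b+b-a}{b-a}$, where $\mu$ is the highest weight. Every factor is at least $1$. Keep only the pairs that lie within the first $d-j$ indices or within the last $d-j$ indices. Pairs lying within both contribute the factor $1$. What remains is the product of the dimensions of $V_\beta$ and $V_\alpha$ for $\mathbb U(d-j)$. By Fact 2.4,

$$\dim V_{\alpha\beta}\ge\frac{f_\alpha f_\beta}{(j!)^2}(d-2j+1)^{2j},\qquad\text{so that}\qquad\lambda_j\le\theta^j.\tag{10}$$

**Expanding $\Gamma_{jk}$.** By (4), $\Gamma_{jk}=\binom kj\prod_{l=j+1}^k(1+L_{lj})^{-1}$. Give a formal linear combination of the maps $X\mapsto g_AXg_A'^{\dagger}$, with coefficients $z_{gg'}$, the norm $\sum|z_{gg'}|\,d^{(|g|+|g'|)/2}$. This norm is submultiplicative, and $L_{lj}$ has norm at most $2k/\sqrt d<1$. The Neumann series gives

$$\Gamma_{jk}(X)=\binom kj\sum_{g,g'}z_{gg'}\,g_AXg_A'^{\dagger},\qquad \sum_{g,g'}|z_{gg'}|\,d^{(|g|+|g'|)/2}\le\Big(1-\frac{2k}{\sqrt d}\Big)^{-(k-j)}.\tag{11}$$

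Also $P_k\tau P_k$ is the average of $s\tau t^\dagger$ over independent uniform permutations $s$ and $t$. It therefore suffices to bound $\Psi_j$ on the operators

$$X=\mathrm{Tr}_{>j}\mathrm{Tr}_Z\big(g_As|\psi\rangle\langle\psi|t^\dagger g_A'^{\dagger}\big).$$

**Smoothing the ket and the bra.** For each set $S$, smooth $\rho^{A_SR}$ and $\omega^{A_S'E}$, and purify the results as in Section 2.2. This gives a vector $|\psi_S\rangle$ on the same space as $|\psi\rangle$, and a positive definite state $\zeta_S$ on $B$, such that

$$\|\psi_S\|\le1,\qquad\|\psi-\psi_S\|\le2\sqrt2\,\epsilon_S,\qquad\big\|\zeta_S^{-1/4}\psi_S^{K_SB}\zeta_S^{-1/4}\big\|_2\le2^{-h_S/2}.$$

The last inequality holds up to an arbitrarily small slack, which we suppress. No relation between the different $\psi_S$ is required.

Let $S$ and $S'$ be the sets of senders that $s$ and $t$ move to the first $j$ positions. Obtain $X'$ from $X$ by replacing the ket with $|\psi_S\rangle$ and the bra with $\langle\psi_{S'}|$. Then

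$$\|X-X'\|_1\le2\sqrt2\,(\epsilon_S+\epsilon_{S'}).$$

Consider the marginal of the vector $g_As\,\zeta_S^{-1/4}|\psi_S\rangle$ on $K_{[j]}B$. Up to relabelling, it is the marginal of $\zeta_S^{-1/4}|\psi_S\rangle$ on $A_{S''}A'_SB$. Here $S''$ is obtained from $S$ by at most $|g|$ exchanges of one sender for another. By Fact 2.3, each exchange multiplies the 2-norm by at most $d$. So this marginal has 2-norm at most $d^{|g|}2^{-h_S/2}$. The same argument applies to the bra. By Fact 2.2,

$$\big\|\zeta_S^{-1/4}X'\zeta_{S'}^{-1/4}\big\|_2\le d^{(|g|+|g'|)/2}\,2^{-(h_S+h_{S'})/4}.$$

Apply (9) to $X-X'$, and apply Lemma 3.2(4) with (10) to $X'$. With the inequality between arithmetic and geometric means, this gives

$$\mathbb E\|\Psi_j(X)\|_1\le\theta^j\,d^{(|g|+|g'|)/2}\Big(\frac{2^{-h_S/2}+2^{-h_{S'}/2}}2+2^j\cdot2\sqrt2\,(\epsilon_S+\epsilon_{S'})\Big).$$

**Collecting the terms.** Sum over $g,g'$ using (11), and average over $s,t$. The sets $S$ and $S'$ are uniform among the $\binom kj$ sets of size $j$. So the $j$-th summand in (8) has expected trace norm at most

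$$\theta^j\Big(1-\frac{2k}{\sqrt d}\Big)^{-(k-j)}\sum_{|S|=j}\big(2^{-h_S/2}+4\sqrt2\cdot2^j\epsilon_S\big).$$

Since $\theta\le(1-2k/\sqrt d)^{-1}$ and $4\sqrt2<6$, summing over $j$ proves (6). $\square$

**Remark 3.5.** The expectations used above involve polynomials of degree at most $2k$ in $U$ and at most $2k$ in $\bar U$. So Theorems 3.3 and 3.4 hold for every exact unitary $2k$-design.

The senders may also be split into groups of sizes $k_a$, with $d>4k_a^2$, each group sharing its own independent unitary. Apply Lemma 3.2(2) in every group. The trace norm and mean square bounds on $\Psi_j$ allow an arbitrary system $B$, so they can be applied to one group after another, and they multiply. The rest of the proof is unchanged, with permutations that preserve the groups. This gives (6) with the prefactor $\prod_ak_a!\,(1-2k_a/\sqrt d)^{-k_a}$. Groups of size one give a fully smooth theorem for independent senders of the kind proved in [6, 8].

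### 3.4 The Asymptotic iid Limit

Now take $\rho^{\otimes n}$ and $\mathcal T^{\otimes n}$. Every sender applies the same Haar random unitary on $(\mathbb C^d)^{\otimes n}$, and $\rho_U^{(n)}$ denotes the output.

**Theorem 3.6.** Fix $k$, $\rho$ and a trace preserving $\mathcal T$, and let $G$ be their symmetry group. Put

$$f=\min_{S\ne\emptyset}\big(H(A_S|R)_\rho+H(A'_S|E)_\omega\big).$$

Then

$$\lim_{n\to\infty}\ \frac12\,\mathbb E\,\big\|\rho_U^{(n)}-(\rho^R\otimes\omega^E)^{\otimes n}\big\|_1=\begin{cases}1-1/|G|&\text{if }f>0,\\ 1&\text{if }f<0.\end{cases}$$

**Proof:** *Case 1: $f>0$.* Apply Theorem 3.4 and Fact 2.1, first letting $n\to\infty$ and then letting all $\epsilon_S\to0$. This shows that $\rho_U^{(n)}$ is within $o(1)$ of $\sum_s\tau[s]^{\otimes n}$ in expectation. By (2), the terms with $s\notin G$ tend to zero.

For $s\in G$ we have $\tau[s]=v_s\sigma$. Since $s|\psi\rangle$ and $|\psi\rangle$ have the same marginal on $B$, the unitary $v_s$ commutes with $\sigma$. On the support of $\sigma$ it is unique, and $v_{st}=v_tv_s$. Hence $Q_n=|G|^{-1}\sum_{s\in G}v_s^{\otimes n}$ is a projector on the support of $\sigma^{\otimes n}$, and it commutes with $\sigma^{\otimes n}$.

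So the output is within $o(1)$ of $|G|\,Q_n\sigma^{\otimes n}$. Taking traces shows that $q_n=\mathrm{Tr}\,Q_n\sigma^{\otimes n}$ tends to $1/|G|$. Therefore

$$\big\|(|G|Q_n-I)\sigma^{\otimes n}\big\|_1=(|G|-1)q_n+(1-q_n)\longrightarrow2\,(1-1/|G|).$$

*Case 2: $f<0$.* We first prove a one-shot lower bound, for $d>k$. Let $\Pi$ be a projector on $K_SB$ with

$$\mathrm{Tr}\,(I-\Pi)\tau\le\delta,\qquad\mathrm{Tr}\,\Pi(I^{K_S}\otimes\sigma)\le\delta^2,$$

where $\delta>0$. Put $w=k!(1-k/d)^{-k}$, so that $\|W_m\|\le w$ for all $m\le k$. Let $M_U=\langle u|^{\otimes S}\,\Pi\,|u\rangle^{\otimes S}$, and let $Q_U$ be its spectral projector for the interval $[0,\delta]$. Since $I-Q_U\le M_U/\delta$,

$$\mathbb E\,\mathrm{Tr}\,\sigma(I-Q_U)\le w\delta.$$

The operator $Q_U\langle u|^{\otimes S}\Pi$ has norm at most $\sqrt\delta$. Splitting $|\psi\rangle=\Pi|\psi\rangle+(I-\Pi)|\psi\rangle$ in (1) therefore gives

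$$\mathbb E\,\mathrm{Tr}\,Q_U\rho_U\le2\delta\;\mathbb E\big\|\langle u|^{\otimes S^c}|\psi\rangle\big\|^2+2\,\mathbb E\big\|\langle u|^{\otimes k}(I-\Pi)|\psi\rangle\big\|^2\le4w\delta .$$

Using $Q_U$ as a test, we get $\frac12\mathbb E\|\rho_U-\sigma\|_1\ge1-5w\delta$.

Now choose $S$ attaining $f$, so that $D(\tau^{K_SB}\|I\otimes\sigma)=-f>0$. The quantum Stein lemma [18] gives projectors $\Pi_n$ whose weight in $\tau^{\otimes n}$ tends to $1$, and whose weight in $(I\otimes\sigma)^{\otimes n}$ is at most $2^{nf+o(n)}$. Thus we can let $\delta\to0$, while $w\to k!$. $\square$

## 4 The Multiple Access Channel

Let $\mathcal N$ be a channel from $A_{[k]}$ to $C$, with environment $E$. Fix an input state $\Omega$ on $\mathbb C^d$. Let $|\omega\rangle^{A'_{[k]}CE}$ be obtained by sending the $A$ halves of $k$ copies of $\sum_a\sqrt\Omega|a\rangle^A|a\rangle^{A'}$ through the Stinespring isometry of $\mathcal N$.

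Let $G_{\mathcal N}$ be the group of permutations $s$ such that $s_{A'}$ leaves $\omega^{A'_{[k]}C}$ invariant. If $\Omega$ has full rank, these are exactly the permutations of the inputs that leave $\mathcal N$ unchanged.

Sender $i$ holds a register $M_i$ of dimension $m=2^{\lfloor nQ\rfloor}$, maximally entangled with $R_i$. Fix an isometry $J$ from $\mathbb C^m$ to $(\mathbb C^d)^{\otimes n}$. As in [1, 3], we obtain the encoder by approximating a weighted random embedding with an isometry. Put $\Lambda=(\sqrt{d\Omega})^{\otimes n}UJ$, and write $\Lambda=V_U|\Lambda|$ with $V_U$ an isometry. *Every sender uses this same $V_U$.*

**Theorem 4.1.** Fix $k$, $\mathcal N$ and $\Omega$, and suppose that $0<|S|\,Q<H(A'_S|E)_\omega$ for every nonempty $S$. With probability tending to one over $U$, there is a decoder on $C^n$ whose output, jointly with $R_{[k]}$, is within $o(1)$ in trace norm of

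$$\frac1{|G_{\mathcal N}|}\sum_{s\in G_{\mathcal N}}s_M\,\Phi^{\otimes k}s_M^\dagger .$$

In particular, if $G_{\mathcal N}$ is trivial, all the messages are recovered in the correct order.

**Proof:** Apply Theorem 3.4 to $\rho=(J\Phi J^\dagger)^{\otimes k}$ and $\mathcal T^{\otimes n}$. Here $\mathcal T$ is conjugation by $(\sqrt{d\Omega})^{\otimes k}$ followed by the complementary channel, so its Choi state is $\omega^{A'_{[k]}E}$. We have $H_2(A_S|R)_\rho\ge-|S|\log m$. Also $\|\omega[s]\|_1<1$ for $s\notin G_{\mathcal N}$, as in (2). By Fact 2.1, encoding with $\Lambda^{\otimes k}$ leaves on $R_{[k]}E^n$ an operator that is, in expectation, within $o(1)$ of

$$\sum_{s\in G_{\mathcal N}}\rho[s]\otimes\omega[s]^{\otimes n}.\tag{12}$$

Next apply the same theorem with one sender and the map $X\mapsto\mathrm{Tr}[(d\Omega)^{\otimes n}X]$. Since $Q<H(A_1'|E)_\omega\le H(\Omega)$, it gives $\mathbb E\|\Lambda^\dagger\Lambda-I\|_1/m\to0$. Moreover,

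$$\big\|(\Lambda-V_U)|\Phi\rangle\big\|^2=\frac1m\mathrm{Tr}\,(|\Lambda|-I)^2\le\frac1m\|\Lambda^\dagger\Lambda-I\|_1 .$$

So, with probability tending to one, encoding with $V_U^{\otimes k}$ also leaves a state within $o(1)$ of (12).

The operator (12) is the marginal on $R_{[k]}E^n$ of the vector

$$|\chi\rangle=|G_{\mathcal N}|^{-1/2}\sum_{s\in G_{\mathcal N}}s_M|\Phi\rangle^{\otimes k}\otimes\big(s_{A'}|\omega\rangle\big)^{\otimes n}.$$

Since $H(\Omega)>0$, we have $|\langle\omega|s_{A'}|\omega\rangle|\le\mathrm{Tr}\,\Omega^2<1$ for $s\ne\mathrm{id}$. Hence $\|\chi\|\to1$, and the marginal of $\chi$ on $M_{[k]}R_{[k]}$ is within $o(1)$ of the claimed mixture.

By Uhlmann's theorem, an isometry on $C^n$ takes the actual global state to within $o(1)$ of $|\chi\rangle$. The decoder applies this isometry and keeps $M_{[k]}$. $\square$

The rate conditions describe the symmetric points of the coherent information region for the input $\Omega^{\otimes k}$ [19, 6]. Thus a common code loses no rate there.

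When $\Omega$ has full rank, the reordering is unavoidable for any common isometric encoder. Indeed, the joint state of $R_{[k]}C^n$ is then invariant under permuting the $R_i$ by $G_{\mathcal N}$. For a fully symmetric channel the messages arrive in uniformly random order, as in classical unsourced access [12].

## 5 Conclusion and Open Problems

For a fixed number of senders, independence of the unitaries is not needed for multi-sender decoupling. A shared Haar unitary has the same entropic region as independent ones. It costs a factor of order $k!$ in the one-shot bound, and in the iid limit it leaves an error determined by the symmetry group alone. For identical particles the factor $k!$ is absent.

Two questions remain. We know that $2k$-designs suffice, but we have shown that a design of lower order can fail only for $k=2$. It would also be useful to find efficient ensembles that can be shared, in particular shallow interferometers that satisfy Theorem 3.3.

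## References

1. F. Dupuis, *The decoupling approach to quantum information theory*, arXiv:1004.1641.
2. F. Dupuis, M. Berta, J. Wullschleger, R. Renner, *One-shot decoupling*, Commun. Math. Phys. 328 (2014).
3. S. Chakraborty, A. Nema, P. Sen, *One-shot multi-sender decoupling and simultaneous decoding for the quantum MAC*, arXiv:2102.02187.
4. N. Dutil, *Multiparty quantum protocols for assisted entanglement distillation*, PhD thesis, McGill University (2011).
5. B. Collins, *The failure of simultaneous quantum typicality*, arXiv:2609.25726.
6. P. Colomer, A. Winter, *Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks*, arXiv:2304.12114.
7. H.-C. Cheng, L. Gao, M. Berta, *Quantum broadcast channel simulation via multipartite convex splitting* (2023).
8. P. Sen, *Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping*, arXiv:2410.17893.
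9. H.-C. Cheng, F. Dupuis, L. Gao, *Joint state-channel decoupling and one-shot quantum coding theorem*, arXiv:2409.15149.
10. M. Berta, H.-C. Cheng, Y. Yao, *Tight any-shot quantum decoupling*, arXiv:2602.17430.
11. E. Wakakuwa, Y. Nakata, *One-shot randomized and nonrandomized partial decoupling*, arXiv:1903.05796.
12. Y. Polyanskiy, *A perspective on massive random-access*, Proc. ISIT (2017).
13. T. Lévy, *Schur–Weyl duality and the heat kernel measure on the unitary group*, Adv. Math. 218 (2008).
14. H. Mhiri, H. Thomas, L. Monbroussou, U. Chabaud, Z. Holmes, E. Kashefi, *Boson sampling beyond the dilute regime: second moments and anti-concentration*, arXiv:2604.14323.
15. Z. Kolarovszki, Á. Kaposi, Z. Zimborás, M. Oszmaniec, *General framework for anticoncentration and linear cross-entropy benchmarking in photonic quantum advantage experiments*, arXiv:2604.15258.
16. M. Tomamichel, R. Colbeck, R. Renner, *A fully quantum asymptotic equipartition property*, IEEE Trans. Inf. Theory 55 (2009).
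17. W. Fulton, J. Harris, *Representation Theory: A First Course*, Springer (1991).
18. F. Hiai, D. Petz, *The proper formula for relative entropy and its asymptotics in quantum probability*, Commun. Math. Phys. 143 (1991).
19. J. Yard, I. Devetak, P. Hayden, *Capacity theorems for quantum multiple access channels: classical-quantum and quantum-quantum capacity regions*, arXiv:quant-ph/0501045.
20. Z. Webb, *The Clifford group forms a unitary 3-design*, Quantum Inf. Comput. 16 (2016); H. Zhu, *Multiqubit Clifford groups are unitary 3-designs*, Phys. Rev. A 96 (2017).

## A Appendix

**Proposition A.1.** For every $k$ and $\delta>0$ there are examples, with trace preserving $\mathcal T$, arbitrarily large $d$ and all $\epsilon_S=0$, in which

$$\mathbb E\|\rho_U-\bar\rho\|_1\ge\big(\sqrt{2/\pi}-\delta\big)\,k!\sum_{S\ne\emptyset}2^{-h_S/2}.$$

**Proof:** Let $R$ be trivial and $\rho=|0\rangle\langle0|^{\otimes k}$. Put $N_j(r)=\binom{r+j-1}j$. Let $\Pi_x$ be the conjugates of a rank $r$ projector by a finite unitary $k$-design with weights $q_x$. Such a design exists by Carathéodory's theorem.

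Let $P$ project onto $\mathrm{Sym}^k(\mathbb C^d)$. Take $\mathcal T$ to be the measurement with elements

$$M_x=q_x\frac{N_k(d)}{N_k(r)}\,\Pi_x^{\otimes k}P,\qquad M_\perp=I-P .$$

By Schur's lemma $\sum_xM_x=P$, so this is a valid measurement.

On our input, the outcome $\perp$ never occurs. The outcome $x$ has probability $q_xb^k/\mathbb E\,b^k$, where $b=\langle0|U^\dagger\Pi_xU|0\rangle$ has the $\mathrm{Beta}(r,d-r)$ distribution. As $d\to\infty$, the variable $db$ converges, with all its moments, to a $\mathrm{Gamma}(r)$ variable $y$. So the error tends to $\mathbb E|y^k/\mathbb E\,y^k-1|$. By the central limit theorem and uniform integrability, this is $(\sqrt{2/\pi}+o(1))\,k/\sqrt r$ as $r\to\infty$.

For a state $\sum_x\omega_x\otimes|x\rangle\langle x|$, choosing weights proportional to $\|\omega_x\|_2$ gives $2^{-H_2/2}\le\sum_x\|\omega_x\|_2$. The $j$-sender marginal of $M_x$ is proportional to a projector of rank $N_j(r)$. The $j$-sender marginal of $M_\perp/d^k$ is at most $I/d^j$. Also $H_2(A_S)_\rho=0$. Hence, for $|S|=j$,

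$$2^{-h_S/2}\le\frac{N_k(d)}{d^k}N_j(r)^{-1/2}+d^{-j/2}.$$

As $d\to\infty$, the sum of these bounds over $S$ tends to $\big(k/\sqrt r+O_k(1/r)\big)/k!$. Choose $r$ large, and then $d$ large. $\square$

With independent unitaries, [6, Theorem 3.2] bounds the error in this example by $(1+o(1))\,k/(k!\sqrt r)$. So sharing the unitary increases the actual error by a factor of order $k!$.

**Proposition A.2.** Let two senders each hold $n$ qubits in the state $\Phi^{A_1A_2}$, with $R$ trivial. Let $\mathcal T$ keep the first qubit of each sender. For Haar random $U$ we have $\mathbb E\|\rho_U-I/4\|_1=O(2^{-n})$. For every Clifford unitary $U$ we have $\|\rho_U-I/4\|_1=3/2$.

**Proof:** With all $\epsilon_S=0$ we have $h_{\{1\}},h_{\{2\}}\ge2n-2$ and $h_{\{1,2\}}\ge2n-4$. For the transposition $s$ we have $\|\omega[s]\|_1=2^{1-n}$. Theorem 3.4 now gives the first claim.

Let $U$ be a Clifford unitary. Transposition changes a Pauli operator by at most a sign. Hence conjugations by $U^T$ and by $U^\dagger$ agree on Pauli operators up to sign. So $UU^T$ commutes with every Pauli operator up to sign, and is itself a Pauli operator up to a phase.

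Thus $(U\otimes U)|\Phi\rangle=(UU^T\otimes I)|\Phi\rangle$ is a product of $n$ Bell pairs. The output is a pure state of two qubits, and its distance from $I/4$ in trace norm is $3/2$. $\square$

The multiqubit Clifford group is a 3-design [20]. So for two senders, the 4-design in Remark 3.5 cannot be replaced by a 3-design.
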